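# Near-Optimal Unbiased Variance Reduction for Langevin Dynamics on Large Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which gradient estimator is best for Langevin sampling from $\pi\propto e^{-f}$, where $f$ is a $\mu$-strongly convex average of $n$ smooth functions on $\mathbb R^d$ with condition number $\kappa$. We allow any conditionally unbiased estimator in the Euler update, with adaptive queries and unlimited memory. The goal is 2-Wasserstein error $\epsilon/\sqrt\mu$ with $\epsilon\le1$. When $n\ge\max\{\epsilon d^{3/2},d^{1/2}/\epsilon\}$ and $d$ is at least polylogarithmic in the other parameters, we prove that the best gradient complexity in this class is
$$\widetilde\Theta\big(n+\kappa n^{1/2}d^{1/4}/\epsilon^{1/2}\big).$$
The rate is attained by a new algorithm, RVR-LD, which predicts all component gradients by regression on a few of them and needs no Hessian Lipschitz condition. We also show that SVRG-LD and SAGA-LD with constant step and batch sizes need $\Omega(n+\kappa n^{1/2}d^{1/2})$ gradients at constant accuracy when $d\le n$ is large. In the regime above, with $\kappa\ge n^{1/2}d^{-1/4}$, both therefore lose a factor $d^{1/4}$ up to logarithms.

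## 1 INTRODUCTION

Many Bayesian computations require a sample from $\pi\propto e^{-f}$, where
$$f(x)=\frac1n\sum_{i=1}^nf_i(x)$$
and $n$ is large. Since Welling & Teh (2011), a standard approach has been the recursion
$$x_{k+1}=x_k-\eta_kg_k+\sqrt{2\eta_k}\,Z_k,\qquad Z_k\sim N(0,I_d),\tag{1.1}$$
in which $g_k$ is a cheap estimate of $\nabla f(x_k)$. Much of the later literature concerns the choice of $g_k$. Dubey et al. (2016) imported the SVRG and SAGA estimators from optimization, and Baker et al. (2019) used a control variate at the mode.

Chatterji et al. (2018) obtained a better Wasserstein bound for SAGA-LD than for SVRG-LD, and asked whether SVRG is the worse choice for sampling. Zou et al. (2018a), in their study of SVRG-LD with a subsampled anchor gradient, closed that gap. In our normalization, both bounds have leading terms $n+\kappa\sqrt{nd}/\epsilon$.

Matching upper bounds leave the underlying question open: **what is the best gradient estimator for sampling, and do the estimators from optimization attain it?**

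There is a reason to doubt that they do. Those estimators are designed to reduce the trace of the noise covariance. In (1.1), small centered noise is partly absorbed by $Z_k$, and the remaining error is governed by the Frobenius norm of the covariance. At equal trace, a rank-one covariance has Frobenius norm $\sqrt d$ times that of an isotropic one. We show that, for large $n$, this whole factor can be recovered, and that nothing further is possible up to logarithms.

### 1.1 OUR CONTRIBUTIONS

- We propose regression-based variance-reduced Langevin dynamics (RVR-LD). For smooth components, strongly convex $f$ and $\epsilon\le1$, its expected gradient complexity is
$$\widetilde O\Big(n+\frac{\kappa n^{1/2}d^{1/4}}{\epsilon^{1/2}}+\frac{\kappa n^{1/3}d^{1/2}}{\epsilon^{1/3}}+\frac{\kappa d^{1/2}}{\epsilon}\Big).$$
- We prove that every scheme (1.1) with conditionally unbiased $g_k$ needs $\widetilde\Omega(n+\kappa n^{1/2}d^{1/4}/\epsilon^{1/2})$ gradients, provided $n\ge\sqrt d/\epsilon$ and $d$ is at least polylogarithmic. The step sizes may follow any deterministic schedule bounded by the inverse smoothness constant. The two bounds match when also $n\ge\epsilon d^{3/2}$.
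- We prove that SVRG-LD and SAGA-LD with constant step and batch sizes need $\Omega(n+\kappa\sqrt{nd})$ gradients at $\epsilon=1$, for large $d\le n$.

**Table 1:** Gradient complexity, up to logarithms, in the regime of Corollary 3.8. The second row shows the reported leading terms, which assume a Lipschitz Hessian.

| METHOD | COMPLEXITY | OF THE FORM (1.1) |
|---|---|---|
| Full gradients (Pedrotti & Whalley, 2026) | $n\kappa d^{1/2}/\epsilon$ | Yes |
| SAGA-LD, SVRG-LD (Chatterji et al., 2018; Zou et al., 2018a) | $n+\kappa n^{1/2}d^{1/2}/\epsilon$ | Yes |
| SVR-HMC (Zou et al., 2018b) | $n+\kappa^2d^{1/2}/\epsilon+\kappa^{4/3}n^{2/3}d^{1/3}/\epsilon^{2/3}$ | No |
| Rejection-based, in total variation (Lee et al., 2021; Chen et al., 2026) | $n+\kappa n^{1/2}d^{1/2}$ | No |
| **RVR-LD (this paper)** | $n+\kappa n^{1/2}d^{1/4}/\epsilon^{1/2}$ | Yes |
| **Lower bound, all unbiased estimators (this paper)** | $n+\kappa n^{1/2}d^{1/4}/\epsilon^{1/2}$ | Yes |
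| **Lower bound, SVRG-LD and SAGA-LD at $\epsilon=1$ (this paper)** | $n+\kappa n^{1/2}d^{1/2}$ | Yes |

### 1.2 ADDITIONAL RELATED WORK

The absorption of gradient noise by the injected Gaussian was exploited by Das et al. (2023), and in Wasserstein distance by Paulin & Whalley (2026a,b) and Xiong & Rao (2026). Lemma 4.2 is a Gaussian convolution inequality of that kind. Our discretization error recovers the order proved by Pedrotti & Whalley (2026).

Our estimator combines Nyström regression (Bach, 2013) with nested reference points (Zhou et al., 2018). Hofmann et al. (2015) share stored gradients between neighboring data points, whereas we assume no similarity among components. The analysis uses the proximal sampler (Lee et al., 2021) as a reference chain, shifted processes (Altschuler & Chewi, 2024), and time reversal in the spirit of Lyons & Zheng (1988).

Kinetic methods (Hu et al., 2021) and recent full-gradient samplers with very mild dimension dependence (OpenAI, 2026; see also Zhou & Suzuki, 2026) lie outside the class (1.1).

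### 1.3 NOTATION

We write $P(x)$ for the law of $x$ and $\mathcal W_2$ for the 2-Wasserstein distance. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|A\|_{S_4}=\|A^\top A\|_F^{1/2}$ is the Schatten 4-norm. We set
$$\Lambda=\lceil C_0\log(3n\kappa d/\epsilon)\rceil,$$
where $C_0$ is a sufficiently large absolute constant. The constants $c,C$ and those in $\lesssim$ are absolute and do not depend on $C_0$. A quantity is $o(1)$ if it tends to zero uniformly as $C_0\to\infty$. Tildes hide powers of $\Lambda$.

## 2 ALGORITHM

Let $M$ be the smoothness constant of the components. For an integer interval $I=[p,p+s]$, put $|I|=s$ and $\delta(I)=\|x_{p+s}-x_p\|$. Let $A(I)\in\mathbb R^{d\times n}$ have columns $\nabla f_i(x_{p+s})-\nabla f_i(x_p)$.

RVR-LD runs in epochs of length $m=2^J$. At the start $k_0$ of an epoch it computes $A(I'_j)$ for the *pilot intervals* $I'_j=[k_0-2^j,k_0]$, $0\le j<J$. Future increments of the gradients cannot be predicted from these matrices. Their Gram matrix $A^\top A$, however, changes very little. A regression fitted on a pilot interval therefore remains valid on later intervals of the same length.

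**The routine $\mathrm{Fit}(A,s)$.** If $A=0$, return $0$. Otherwise let $\nu$ be the largest squared column norm, and set $\theta=8\nu(n/s)\log(4d)$. Include each index in a set $S$ independently with probability $s/n$, and let $D=(n/s)\,\mathrm{diag}(1_S)$. Redraw $S$ until
$$|S|\le4s,\qquad ADA^\top+\theta I\succeq\tfrac12(AA^\top+\theta I).\tag{2.1}$$
Return $W=DA^\top(ADA^\top+\theta I)^{-1}A$. The rows of $W$ outside $S$ vanish, so a product $A'W$ needs only the columns of $A'$ indexed by $S$.

For $k_0\le k<k_0+m$, the binary expansion of $k-k_0$ splits $[k_0,k]$ into consecutive intervals whose lengths are decreasing powers of two. Let $\mathcal P_k$ be this collection.

> **Algorithm 1** RVR-LD
>
> **input:** $x_0$, step size $\eta$, base batch size $b$, epoch length $m=2^J$, horizon $K$
>
> **for** $k=0,\dots,K-1$, with $k_0=m\lfloor k/m\rfloor$:
>
> 1. If $k=k_0$, query all $\nabla f_i(x_{k_0})$ and set $W_j=\mathrm{Fit}(A(I'_j),b2^j)$ for $j<J$. The first epoch has no pilot intervals and uses $W_j=0$.
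> 2. When an interval $I$ of length $2^j$ first enters $\mathcal P_k$, compute $A(I)W_j$. Let $\widehat A(I)$ be the nearest matrix to it in $\|\cdot\|_{S_4}$ whose columns have norm at most $M\delta(I)$.
> 3. Let $T_i$ be $\nabla f_i(x_{k_0})$ plus the $i$-th column of $\sum_{I\in\mathcal P_k}\widehat A(I)$.
> 4. Set $\chi_k=1+\sum_I\delta(I)^2/(|I|\eta d)$, summing over $\mathcal P_k$ and the current pilot intervals. Draw a batch $\mathcal I_k$ of $b_k=\lceil b\chi_k\rceil$ independent uniform indices.
> 5. Set $g_k=\frac1n\sum_iT_i+\frac1{b_k}\sum_{i\in\mathcal I_k}(\nabla f_i(x_k)-T_i)$ and apply (1.1).
>
> **output:** $x_K$

The table $(T_i)$ serves only as a control variate, so $g_k$ is unbiased however poor the predictions are.

## 3 MAIN THEORY

An instance is *admissible* if it satisfies the following three assumptions. We put $\kappa=M/\mu$.

**Assumption 3.1 (Smoothness).** Each $\nabla f_i$ is $M$-Lipschitz.

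**Assumption 3.2 (Strong convexity).** The average $f$ is $\mu$-strongly convex. The components need not be convex.

**Assumption 3.3 (Initialization).** The given point $x_0$ satisfies $\|x_0-x^*\|\le2\sqrt{d/\mu}$, where $x^*$ minimizes $f$.

**Definition 3.4.** An *unbiased Langevin scheme* runs (1.1) for $K$ steps, subject to two conditions.

- The horizon $K$ and the steps $\eta_k\in(0,1/M]$ depend only on $(n,d,M,\mu,\epsilon)$.
- The vector $g_k$ is computed before $Z_k$ is drawn, by any randomized procedure with unlimited memory and adaptive queries $(i,x)\mapsto\nabla f_i(x)$. On every admissible instance, $g_k$ is square integrable and $\mathbb E[g_k\mid\mathcal F_k]=\nabla f(x_k)$, where $\mathcal F_k$ is the history before step $k$.

The scheme is *$\epsilon$-accurate* if $\mathcal W_2(P(x_K),\pi)\le\epsilon/\sqrt\mu$ on every admissible instance. Its *gradient complexity* is the worst-case expected number of queries.

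The class contains SGLD, SVRG-LD, SAGA-LD, importance and stratified subsampling, and arbitrary learned control variates. We first state the guarantee for Algorithm 1. Let
$$T_*=n+\kappa\Big(\frac{n^{1/2}d^{1/4}}{\epsilon^{1/2}}+\frac{n^{1/3}d^{1/2}}{\epsilon^{1/3}}+\frac{d^{1/2}}\epsilon\Big).$$

**Theorem 3.5.** Let $\epsilon\in(0,1]$, and set
$$\eta=\frac{\epsilon}{\Lambda^2M\sqrt d},\qquad b=\lceil\Lambda^5\mu\eta T_*\rceil,\qquad K=\Big\lceil\frac\Lambda{\mu\eta}\Big\rceil.$$
Let $m$ be the least power of two with $bm\ge n$. Then RVR-LD is an $\epsilon$-accurate unbiased Langevin scheme with gradient complexity $O(\Lambda^8T_*)$.

The next theorem applies to the entire class.

**Theorem 3.6.** Let $\epsilon\in(0,1]$, $d\ge\Lambda^{40}$ and $n\ge\sqrt d/\epsilon$. Every $\epsilon$-accurate unbiased Langevin scheme has gradient complexity
$$\Omega\Big(n+\frac{\kappa n^{1/2}d^{1/4}}{\epsilon^{1/2}\Lambda^{11}}\Big).$$

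SVRG-LD and SAGA-LD use step 5 of Algorithm 1 with a constant batch size $b$ and $T_i=\nabla f_i(x_{a_i(k)})$. In SVRG-LD, $a_i(k)=m\lfloor k/m\rfloor$. In SAGA-LD, $a_i(k)$ is the last step before $k$ at which $i$ was drawn, or $0$ if there is none.

**Theorem 3.7.** There is an absolute constant $d_0$ such that the following holds for $d_0\le d\le n$. If SVRG-LD or SAGA-LD is $1$-accurate with a constant step $\eta\le1/M$ and any $b,m,K$, then it uses $\Omega(n+\kappa\sqrt{nd})$ gradients.

The last two terms of $T_*$ are dominated by the second when $n\ge\max\{\epsilon d^{3/2},\sqrt d/\epsilon\}$. This gives our main conclusion.

**Corollary 3.8.** Let $\epsilon\le1$, $d\ge\Lambda^{40}$ and $n\ge\max\{\epsilon d^{3/2},\sqrt d/\epsilon\}$. The optimal gradient complexity of unbiased Langevin schemes is $\widetilde\Theta(n+\kappa n^{1/2}d^{1/4}/\epsilon^{1/2})$, and RVR-LD attains it. If also $\epsilon=1$ and $\kappa\ge n^{1/2}d^{-1/4}$, the algorithms of Theorem 3.7 are slower by a factor $\widetilde\Omega(d^{1/4})$.

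**Remark 3.9.** Theorem 3.6 concerns Definition 3.4 and does not cover all samplers. The rejection-based rate in Table 1 is better than ours for $\epsilon\ll d^{-1/2}$, and its $\kappa$-dependent term is worse for $\epsilon\gg d^{-1/2}$. SVRG-LD$^+$ (Zou et al., 2018a) with a strictly subsampled anchor is also outside the class. It is conditionally biased and relies on a bounded-variance assumption that we do not make.

**Remark 3.10.** We count gradient queries only. RVR-LD also stores $d\times n$ matrices and solves regression and convex projection problems. We make no claim about running time.

## 4 PROOF OF THE MAIN THEORY

Symbols introduced in one subsection are local to it.

### 4.1 PROOF OF THEOREM 3.5

Rescale so that $\mu=1$ and $M=\kappa$. Put
$$\tau=m\eta,\qquad\rho=\eta\kappa^2\tau/b,\qquad\epsilon_0=\eta\kappa\sqrt d=\epsilon/\Lambda^2.$$
If $m=1$, then $g_k$ is exact and the noise estimates below are unnecessary. Otherwise $bm<2n$, so $\tau\le2n/(\Lambda^5T_*)$ and $\rho\le2\kappa^2n/(\Lambda^{10}T_*^2)$. A weighted geometric mean of the last two terms of $T_*$ gives $T_*\ge\kappa n^{1/4}\sqrt{d/\epsilon}$. Hence
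$$\tau\le\tfrac14,\qquad\rho\big(\sqrt d+d/\sqrt n\big)\lesssim\epsilon\Lambda^{-10},\qquad\rho d/b\lesssim\Lambda^{-13}.\tag{4.1}$$

In this subsection $\mathcal F_k$ also includes the table at step $k$. The residuals $r_i=\nabla f_i(x_k)-T_i$ are the columns of $R=\sum_{I\in\mathcal P_k}(A(I)-\widehat A(I))$. By Cauchy–Schwarz,
$$\|r_i\|\le2\kappa\sum_{I\in\mathcal P_k}\delta(I)\le2\kappa\sqrt{\chi_k\tau d}.$$
The update can be written as
$$x_{k+1}=x_k-\eta\nabla f(x_k)+\sqrt{2\eta}\,(Z_k+X_k).$$
Here $X_k$ is a sum of $b_k$ uniform draws from the vectors $v_i=-\sqrt{\eta/2}\,(r_i-\bar r)/b_k$, where $\bar r$ is the mean residual. Thus
$$\|v_i\|^2\le8\rho d\,b\chi_k/b_k^2\le8\rho d/b,\qquad\mathbb E[\|X_k\|^2\mid\mathcal F_k]\le2\rho d.\tag{4.2}$$
Define
$$w_k^2=\mathbb E\,\mathcal W_2^2\big(P(Z_k+X_k\mid\mathcal F_k),N(0,I)\big),\qquad\Delta_k=\mathcal W_2(P(x_k),\pi),$$
with $w_K=0$. We need four lemmas.

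**Lemma 4.1 (Regression).** Let $1\le s\le n$. Each draw in $\mathrm{Fit}(A,s)$ is accepted with probability at least $1/2$. For every $A'\in\mathbb R^{d\times n}$, the output satisfies
$$\tfrac1n\|A'-A'W\|_{S_4}^2\lesssim\nu\sqrt{\Lambda/s}+\|A'^\top A'-A^\top A\|_{\max}.$$

*Proof.* The case $A=0$ is immediate. Let $B=AA^\top+\theta I$ and $\Gamma=ADA^\top+\theta I$.

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most $L$ and their sum has mean $I$, then the sum dominates $I/2$ except with probability $de^{-1/(8L)}$. Apply this to $B^{-1/2}\Gamma B^{-1/2}$ with $L=1/(8\log4d)$, splitting the deterministic part into small pieces. Together with Markov's inequality for $|S|$, it proves the first claim.

We have $A-AW=\theta\Gamma^{-1}A$. By (2.1), its Gram matrix is at most $\theta A^\top\Gamma^{-1}A\preceq2\theta A^\top B^{-1}A$. The matrix $A^\top B^{-1}A$ has eigenvalues in $[0,1]$ and trace at most $n\nu/\theta$. Therefore
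$$\|A-AW\|_{S_4}^2\le2\sqrt{\theta n\nu}\lesssim n\nu\sqrt{\Lambda/s}.$$
Also $W^\top W\preceq(n/s)A^\top\Gamma^{-1}A\preceq(2n/s)I$. Let $E=A'^\top A'-A^\top A$. Since $W$ has at most $4s$ nonzero rows,
$$\|EW\|_F\le\sqrt8\,n\|E\|_{\max},\qquad\|W^\top EW\|_F\le8n\|E\|_{\max}.$$
So $\|(I-W)^\top E(I-W)\|_F\le15n\|E\|_{\max}$, which proves the lemma. ∎

**Lemma 4.2 (Absorbing the noise).** Let $v_1,\dots,v_n$ have mean zero and $\|v_i\|^2\le\alpha$. Let $X$ be a sum of $B$ independent uniform draws from them, with covariance $\Sigma$. For an independent $Z\sim N(0,I)$,
$$\mathcal W_2^2(P(Z+X),P(Z))\le6\|\Sigma\|_F^2+8nB^2\alpha e^{-1/(3\alpha)}.$$

*Proof.* Project onto the eigenspaces of $\Sigma$ with eigenvalue at most $1$. Write $X'$ and $u_i$ for the images of $X$ and $v_i$, and $\Sigma'$ for the covariance of $X'$. Then $\mathbb E\|X-X'\|^2\le\|\Sigma\|_F^2$.

Let $X''$ be an independent copy of $X'$. Jensen's inequality in $Z$ gives
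$$\mathrm{KL}(P(Z+X')\|P(Z))=\mathbb E\log\mathbb E_{X''}e^{\langle X'',Z+X'\rangle-\|X''\|^2/2}\le\mathbb E\Big[B\log\frac1n\sum_ie^{\langle X',u_i\rangle}\Big].$$
The bracket is always at most $B^2\alpha$. If $\max_i|\langle X',u_i\rangle|\le1$, it is at most $X'^\top\Sigma'X'$, because $e^t\le1+t+t^2$ on $[-1,1]$.

Each $\langle X',u_i\rangle$ is a sum of independent centered terms bounded by $\alpha$, with total variance at most $\alpha$. By Bernstein's inequality, the maximum exceeds $1$ with probability at most $2ne^{-1/(3\alpha)}$. So the divergence is at most $\|\Sigma\|_F^2+2nB^2\alpha e^{-1/(3\alpha)}$. Conclude with the Gaussian transport inequality $\mathcal W_2^2\le2\,\mathrm{KL}$ (Talagrand, 1996) and the triangle inequality. ∎

We compare the algorithm with the stationary proximal sampler. Let $Y_0\sim\pi$ and $Y_{k+1/2}\sim N(Y_k,\eta I)$. Draw $Y_{k+1}$ from the density proportional to $\exp(-f(y)-\|y-Y_{k+1/2}\|^2/(2\eta))$. Call the path law $\mathsf P$, and set $\widetilde Y_k=Y_k+\eta\nabla f(Y_k)$.

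The stability of Gram matrices will be measured through
$$\Phi_{il}^\pm(y,y')=\frac1{2\kappa}\big\|(\nabla f_i\pm\nabla f_l)(y')-(\nabla f_i\pm\nabla f_l)(y)\big\|.$$
These functions are symmetric, 1-Lipschitz in each argument, and at most $\|y-y'\|$. For a path $x$, let $\gamma_k(x)$ be the largest absolute difference between the values of $\Phi_{il}^\pm$ at the endpoints of an interval $I\in\mathcal P_k$ and at those of the pilot interval of the same length. The maximum is over $I,i,l$ and both signs.

**Lemma 4.3 (Reference chain).**

(a) We have $\widetilde Y_{k+1}=Y_{k+1/2}+\sqrt\eta\,U_k$. Given $Y_{k+1/2}$, the vector $U_k$ is centered and its law is within $\mathcal W_2$ distance $\epsilon_0$ of $N(0,I)$.

(b) For an absolute $c>0$,
$$\mathbb E_{\mathsf P}\,e^{c\|\widetilde Y_{p+s}-\widetilde Y_p\|^2/(s\eta)}\le e^d,\qquad\mathbb E_{\mathsf P}\,e^{c\gamma_k(\widetilde Y)^2/\tau}\le e^{\Lambda}.$$

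*Proof.* (a) Let $V(u)=\|u\|^2/2+f(Y_{k+1/2}+\sqrt\eta u)$. Then $U_k=\nabla V(u)$, where $u$ has density proportional to $e^{-V}$. Integration by parts shows that $U_k$ is centered and that
$$\mathbb E\langle U_k,F(U_k)\rangle=\mathbb E\langle\nabla^2V(u),\nabla F(U_k)\rangle$$
for smooth test fields $F$. Thus $\mathbb E[\nabla^2V(u)\mid U_k]$ is a Stein kernel. A centered law with Stein kernel $\mathsf T$ is within squared $\mathcal W_2$ distance $\mathbb E\|\mathsf T-I\|_F^2$ of $N(0,I)$ (Ledoux et al., 2015). Here $\|\nabla^2V-I\|_F\le\epsilon_0$ almost everywhere.

(b) Both half-step kernels are $1/\eta$-strongly log-concave. Under either kernel, a 1-Lipschitz function is therefore sub-Gaussian with variance proxy $\eta$. Both kernels also preserve Lipschitz constants. Indeed, the gradient of the conditional mean of $F(Y)$ equals $\mathrm{Cov}(F(Y),Y)/\eta$, which the Poincaré inequality bounds by $\mathrm{Lip}(F)$.

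The map $y\mapsto y+\eta\nabla f(y)$ is 2-Lipschitz. Consider a function of two states of $\widetilde Y$ that is 1-Lipschitz in each, where both states lie at most $s$ steps after a fixed starting state. Its Doob martingale shows that it is sub-Gaussian with proxy $O(s\eta)$.

The chain is a Gibbs sampler in equilibrium. Given its state at any integer or half-integer time, its future and its reversed past are independent and identically distributed. Condition on the state midway between a pilot interval and $I$. The two values of $\Phi_{il}^\pm$ are then independent copies of each other, so their difference is centered and sub-Gaussian with proxy $O(\tau)$. Summing over at most $2n^2J$ choices proves the second bound.

Conditioning on the midpoint of $[p,p+s]$ shows in the same way that each unit projection of $\widetilde Y_{p+s}-\widetilde Y_p$ is centered and sub-Gaussian with proxy $O(s\eta)$. This gives the first bound. ∎

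Wasserstein closeness to $\pi$ is too weak to transfer part (b) to the algorithm. We instead steer the reference chain toward the algorithm and pay for the steering in relative entropy.

**Lemma 4.4 (Coupling).** Let $0\le p_0\le p\le K$ and $\bar w=\max_{j\ge p_0}w_j$.

(a) $\Delta_p^2\lesssim e^{-\eta(p-p_0)/2}\Delta_{p_0}^2+\bar w^2+\epsilon_0^2$.

(b) For $1\le s\le K-p$, set
$$\Theta=\Lambda(\bar w^2+\epsilon_0^2)+\frac{\Delta_{p_0}^2+\epsilon_0^2}{\eta(p-p_0+s)}.$$
There is a process $Y$ on $[p_0,p+s]$, coupled with the algorithm, such that
$$\mathrm{KL}(P(Y)\|\mathsf P)\lesssim\Theta,\qquad\max_{p\le k\le p+s}\mathbb E\|x_k-\widetilde Y_k\|^2\lesssim s\eta\Theta.$$

*Proof.* Couple $Y_{p_0}\sim\pi$ optimally with $x_{p_0}$. Put
$$e_k=x_k-\widetilde Y_k,\qquad G_k=\nabla f(x_k)-\nabla f(Y_k),\qquad e'_k=e_k-\eta G_k.$$
For numbers $\alpha_k\in[0,1]$, shift the mean of the Gaussian half step by $\alpha_ke_k'$ and leave the other half step unchanged. By the chain rule and convexity,
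$$\mathrm{KL}(P(Y)\|\mathsf P)\le\mathcal K:=\sum_k\alpha_k^2\,\mathbb E\|e'_k\|^2/(2\eta)<\infty.$$

Given the joint past, the noises in $x_{k+1}$ and $\widetilde Y_{k+1}$ are both centered and both close to $N(0,2\eta I)$. Couple them optimally, which preserves the law of the algorithm. By Lemma 4.3(a),
$$e_{k+1}=(1-\alpha_k)e'_k+D_k,$$
where $D_k$ is conditionally centered and $\mathbb E\|D_k\|^2\lesssim\eta(w_k^2+\epsilon_0^2)$.

Strong convexity and cocoercivity give $2\langle x_k-Y_k,G_k\rangle\ge\|x_k-Y_k\|^2+\|G_k\|^2/\kappa$. Since $\eta\kappa\le1/2$,
$$\begin{aligned}\|e'_k\|^2&=\|e_k\|^2-2\eta\langle x_k-Y_k,G_k\rangle+2\eta^2\langle\nabla f(Y_k),G_k\rangle+\eta^2\|G_k\|^2\\&\le\|e_k\|^2-\eta\|x_k-Y_k\|^2+2\eta^3\kappa\|\nabla f(Y_k)\|^2\\&\le(1-\eta/2)\|e_k\|^2+3\eta^3\kappa\|\nabla f(Y_k)\|^2.\end{aligned}$$
Convexity and a dilation about $x^*$ give $\mathbb E_\pi e^{(f-f(x^*))/2}\le2^d$. We use the entropy inequality
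$$\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F.\tag{4.3}$$
With $\|\nabla f\|^2\le2\kappa(f-f(x^*))$, it yields $\mathbb E\|\nabla f(Y_k)\|^2\lesssim\kappa(d+\mathcal K)$. Writing $E_k=\mathbb E\|e_k\|^2$ and $\beta=\bar w^2+\epsilon_0^2+\eta^2\kappa^2\mathcal K$, we obtain
$$E_{k+1}\le(1-\alpha_k)^2(1-\eta/2)E_k+C\eta\beta,\qquad E_{p_0}\lesssim\Delta_{p_0}^2+\epsilon_0^2.$$
Taking all $\alpha_k=0$ gives $Y_k\sim\pi$ and proves (a).

For (b), let $n_k=s+p-k$. Take $\alpha_k=1/n_k$ for $k<p$ and $\alpha_k=0$ afterward. Since $1-\alpha_k=n_{k+1}/n_k$ for $k<p$,
$$E_k\le n_k^2E_{p_0}/n_{p_0}^2+C\eta\beta n_k\qquad(k\le p).$$
The same bound holds for $\mathbb E\|e'_k\|^2$. Hence $\mathcal K\lesssim E_{p_0}/(\eta n_{p_0})+\Lambda\beta$. Because $\Lambda\eta^2\kappa^2=o(1)$, the term $\mathcal K$ on the right can be absorbed. This gives $\mathcal K+\beta\lesssim\Theta$ and $E_p\lesssim s\eta\Theta$. The last $s$ steps add at most $Cs\eta\beta$. ∎

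*Proof of Theorem 3.5.* By (4.2), $w_k^2\le d$. Also $\Delta_0^2\lesssim d$, so Lemma 4.4(a) gives $\Delta_k^2\lesssim d$ for all $k$.

**Cost.** Apply Lemma 4.4(b) with $p_0=0$, followed by (4.3) and Lemma 4.3(b). This gives
$$\mathbb E\,\delta([p,p+s])^2\lesssim s\eta d\Big(\Lambda+\frac1{\eta(p+s)}\Big).$$
At most $2J$ intervals enter $\chi_k$, and each ends at time $k/2$ or later. Hence $\mathbb E\chi_k\lesssim\Lambda^2+\Lambda/(\eta k)$ for $k\ge1$. The minibatches therefore cost $O(\Lambda^2bK)$ queries in expectation. Steps 1 and 2 cost $O(\Lambda bm)$ per epoch. The total is $O(\Lambda^8T_*)$.

**Accuracy.** Let $\Omega(t)=\max_{t\le j\le K}(w_j^2+\Delta_j^2)$, and fix $k\ge3/\eta$. Apply Lemma 4.4(b) with $p=k_0-m$, $s=k-p$ and $p_0=p-\lceil1/\eta\rceil$. Then $s\eta\le2\tau$ and $\Theta\lesssim\Lambda(1+\Omega(k-3/\eta))$.

The quantity $\gamma_k$ is a Lipschitz function of $O(\Lambda)$ points of the path. By (4.3) and Lemma 4.3(b),
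$$\mathbb E\gamma_k(x)^2\lesssim\tau(\Lambda+\Theta)+\Lambda\tau\Theta\lesssim\tau\Lambda^2\big(1+\Omega(k-3/\eta)\big).\tag{4.4}$$

By polarization, the $(i,l)$ entry of $A(I)^\top A(I)$ is $\kappa^2((\Phi^+_{il})^2-(\Phi^-_{il})^2)$. The Gram matrices of $I\in\mathcal P_k$ and of its pilot thus differ entrywise by $O(\kappa^2\sqrt{\chi_k\tau d}\,\gamma_k)$. At level $j$, the pilot has $\nu\le\kappa^2\chi_k2^j\eta d$. The projection in step 2 at most doubles the $S_4$ error, because $A(I)$ is feasible. Lemma 4.1, the triangle inequality and $bm\ge n$ now give
$$\tfrac1n\|R\|_{S_4}^2\lesssim\Lambda^2\kappa^2\chi_k\big(\tau d\sqrt{\Lambda/n}+\sqrt{\tau d}\,\gamma_k\big).$$
The conditional covariance $\Sigma_k$ of $X_k$ is at most $\eta RR^\top/(2nb_k)$. Therefore
$$\|\Sigma_k\|_F\lesssim\Lambda^2\rho\big(d\sqrt{\Lambda/n}+\sqrt{d/\tau}\,\gamma_k\big).$$

Apply Lemma 4.2 with $\alpha=8\rho d\,b\chi_k/b_k^2$. The expectation of its remainder is at most $Cn\rho db\,\mathbb E\chi_k\,e^{-c\Lambda^{13}}\le\epsilon^2\Lambda^{-14}$. Using (4.1) and (4.4),
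$$w_k^2\lesssim\epsilon^2\Lambda^{-14}\big(1+\Omega(k-3/\eta)\big).$$
Together with Lemma 4.4(a), this gives
$$\Omega(t+C/\eta)\le\tfrac12\Omega(t)+C\epsilon^2\Lambda^{-4}.$$
Since $\Omega(0)\lesssim d$ and $K\ge\Lambda/\eta$, iteration yields $\Delta_K\le\epsilon$. ∎

### 4.2 PROOF OF THEOREM 3.6

We first prove the bound $\Omega(n)$. Take $f_i=\mu\|x\|^2/2$ and $x_0=0$. If the scheme makes at most $n/10$ expected queries, some component is queried with probability at most $1/10$. Add to that component a linear term that moves the mode by $\sqrt{d/\mu}$. The two output laws are within total variation $1/10$. For large $d$, they cannot both be accurate.

For the second term, rescale so that $\mu=1/2$ and $M=\kappa/2$. Write $q=\Lambda$ and set
$$N=\frac{\kappa\sqrt n\,d^{1/4}}{\sqrt\epsilon\,q^{11}},\qquad\lambda=\frac{qN}n,\qquad\ell=\frac1{q^3\sqrt\lambda},\qquad\kappa_0=\frac\kappa{q^6}.$$
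We may assume $N\ge n$. Suppose, for contradiction, that an $\epsilon$-accurate scheme has complexity at most $N$. The hypotheses give
$$q\le\lambda\le\kappa q^{-10},\qquad\eta_k\le\ell^2,\qquad\frac{\kappa_0\sqrt n}N\le q^{-5},\qquad\frac{\kappa_0}{\lambda\sqrt n}\le q^{-6}.\tag{4.5}$$

We will hide random bumps in directions of curvature $\lambda$, where they do not destroy convexity. Noise in such directions is normally forgotten quickly. A logarithmic barrier for a narrow cone makes its effect on $\|x\|^2$ persist for unit time.

**The base potential.** Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$, and put
$$a=z/\sqrt d,\qquad v=\sqrt{\lambda/d}\,y,\qquad t=a-Q(v).$$
Here $Q(v)=\|v\|$ for $\|v\|\ge1/2$, and $Q(v)=\|v\|^2+1/4$ otherwise. The set $\mathcal C=\{t\ge1/32\}$ is convex. Let $\phi$ be a convex decreasing function with
$$\phi'(t)=\begin{cases}-1/t,&t\ge1/2,\\-1/(2t^2),&1/32\le t\le1/2,\\-512,&t\le1/32.\end{cases}$$
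Define
$$f_0(x)=\tfrac12\|x\|^2+\tfrac12\mathrm{dist}(x,\mathcal C)^2+d\,\phi(t).$$
This function is 1-strongly convex and $O(\lambda)$-smooth.

**The bumps.** On $\mathcal C$, put $Y=y/a$, so that $\|Y\|^2\le d/\lambda$. Group its coordinates into $D=\lfloor(d-1)/q\rfloor$ blocks $Y_B\in\mathbb R^q$. A *cell* is a cube $\ell(c+[0,1]^q)$, $c\in\mathbb Z^q$, contained in the centered ball of radius $q/\sqrt\lambda$. Its *core* consists of the points at distance at least $\ell/q^2$ from its boundary.

Multiplying $\xi_1$ by coordinatewise cutoffs gives a smooth function $\psi(\xi)$ supported in $(0,1)^q$. It equals $\xi_1$ on $[q^{-2},1-q^{-2}]^q$ and satisfies $|\psi|\le1$, $\|\nabla\psi\|\lesssim q^{5/2}$ and $\|\nabla^2\psi\|\lesssim q^5$. Fix also a smooth cutoff $\omega$ with $\omega(t)=0$ for $t\le1/32$ and $\omega(t)=1$ for $t\ge1/16$.

Let $\sigma\in[\sqrt n,\sqrt n+2]$ be an integer with the parity of $n$. Independently for each block and cell, draw a uniform sign $\theta_{Bc}$. Then draw signs $s_{iBc}$ uniformly subject to $\sum_is_{iBc}=\sigma\theta_{Bc}$. Set
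$$f_i=f_0+h_i,\qquad h_i(x)=\kappa_0\ell^2\,\omega(t)\sum_{B,c}s_{iBc}\,\psi(Y_B/\ell-c),$$
with $h_i=0$ off $\mathcal C$. Let $\bar h$ be the average of the $h_i$, and take $x_0=(2\sqrt d,0)$.

**Lemma 4.5.** Every such instance is admissible and satisfies $\mathbb E_\pi\|x\|^2\le2d+\epsilon$.

*Proof.* Write $h_i=d(\kappa_0/\lambda)\,\omega(t)H_i(v/a)$. The function $H_i$ and its first two derivatives are $O(q^5)$. For $\bar h$, these bounds gain a factor $O(n^{-1/2})$. In particular $\sup|\bar h|=o(d)$ by (4.5).

On $\mathcal C$ we have $\|v\|\le a$ and $a\ge1/4$. For a direction $e=(e_a,e_v)$ in the coordinates $(a,v)$, put
$$\mathcal Q(e)=\|e\|^2/a^2+1_{\{t\le1/16\}}\big((\partial_et)^2+e_v^\top\nabla^2Q\,e_v\big).$$
The chain rule gives $|\partial_e^2(\omega H_i)|\lesssim q^5\mathcal Q(e)$ almost everywhere. Since $\mathcal Q(e)\lesssim\|e\|^2$, each $f_i$ has smoothness $O(\lambda+\kappa_0q^5)\le\kappa/2$.

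On $\mathcal C$ we also have $\phi''\ge a^{-2}$ and $|\phi'|\ge a^{-1}$, and both exceed $1$ when $t\le1/16$. The matrix $\nabla^2Q$ is either $2I$ or $\|v\|^{-1}$ times the projection orthogonal to $v$. Hence
$$\tfrac12e_a^2+\partial_e^2\phi(t)=\tfrac12e_a^2+\phi''(\partial_et)^2+|\phi'|\,e_v^\top\nabla^2Q\,e_v\gtrsim\mathcal Q(e).$$
As $\kappa_0q^5/(\lambda\sqrt n)=o(1)$, this dominates the Hessian of $\bar h/d$. Thus $f-\|x\|^2/4$ is convex.

The minimizer of $f_0$ has $v=0$ and $a\in(1,2)$. Adding $\bar h$ moves it by $o(\sqrt d)$, so Assumption 3.3 holds.

For the moment bound, let $r=\|v\|$. The convex function $a^2/2+\phi(a-Q(r))-\log r$ has its unique minimum at $t=r=1/\sqrt2$. The remaining terms of $f_0$ are nonnegative, and they are $o(d)$ near this point. Laplace's method in $(a,r)$, together with $\sup|\bar h|=o(d)$, gives
$$\pi(t\ge1/2,\ r\ge1/2)\ge1-e^{-cd}.$$
On this event $\langle x,\nabla f\rangle=\|x\|^2-d$, because $Y$ is invariant under dilations. Elsewhere the discrepancy is $O(\lambda(d+\|x\|^2))$. Now use $\mathbb E_\pi\langle x,\nabla f\rangle=d$, $\mathbb E_\pi\|x\|^4\lesssim d^2$ and $d\ge q^{40}$. ∎

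The next lemma shows that accuracy limits the gradient noise, including noise concentrated on rare large jumps. Let $R=\sqrt{d/\lambda}/128$ and
$$\mathcal H(g)=\sup_{\|w\|\le R}\big(\langle w,g\rangle-\tfrac12\|w\|^2\big)\ge\tfrac12\min\{\|g\|^2,R\|g\|\}.$$
Define
$$G_k=\eta_kd\,1_{\{t(x_k)\le1/8\}}+1_{\{t(x_k)\ge1/16\}}\,\mathbb E[\mathcal H(\eta_kg_k)\mid\mathcal F_k].$$
Call step $k$ *final* if $\sum_{j\ge k}\eta_j\le1$.

**Lemma 4.6.** We have $\sum_k\eta_k\ge2$. On every instance, $\sum_{k\text{ final}}\mathbb EG_k\lesssim\epsilon\sqrt d$. For final $k$ and $A\ge2$, also $\mathbb P(x_k\in\mathcal C,\ a(x_k)>A)\lesssim A^{-2}$.

*Proof.* Let
$$u(x)=\max_{p\in\mathcal C}\big(\langle p,x\rangle-\tfrac12\|p\|^2\big)=\tfrac12\|x\|^2-\tfrac12\mathrm{dist}(x,\mathcal C)^2.$$
It is convex and 1-smooth, and its gradient is the projection $p$ of $x$ onto $\mathcal C$. We bound the contributions to $\langle\nabla u,\nabla f\rangle$ separately.

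- The first two terms of $f_0$ contribute $\langle p,2x-p\rangle=2u(x)$.
- We have $\langle p,\nabla t(x)\rangle\ge a(p)-\|v(p)\|\ge\max\{t(x),1/32\}$. So the barrier contributes at most $-d$, and at most $-4d$ when $t\le1/8$.
- By dilation invariance, $\bar h$ contributes only through $\omega'$. This contribution is $o(d)1_{\{t\le1/16\}}$.

Consequently
$$\langle\nabla u,\nabla f\rangle\le2u-d-2d\,1_{\{t\le1/8\}}.\tag{4.6}$$

The remainder $u(x+\zeta)-u(x)-\langle\nabla u(x),\zeta\rangle$ is always nonnegative. If $t(x)\ge1/16$, the ball of radius $2R$ about $x$ lies in $\mathcal C$. The remainder is then at least $\langle w,\zeta\rangle-\|w\|^2/2$ for every $\|w\|\le2R$.

Apply this to $\zeta=x_{k+1}-x_k$ with $w=\sqrt{2\eta_k}Z_k1_{\{\|Z_k\|^2\le2d\}}+w'$, where $w'$ attains $\mathcal H(-\eta_kg_k)$. This is allowed because $\eta_k\lambda=o(1)$. The cross terms have mean zero, so the expected remainder is at least $\eta_k(d-\epsilon)+\mathbb E[\mathcal H(\eta_kg_k)\mid\mathcal F_k]$. Unbiasedness and (4.6) give
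$$\mathbb E[u(x_{k+1})-d\mid\mathcal F_k]\ge(1-2\eta_k)(u(x_k)-d)+G_k-\eta_k\epsilon.\tag{4.7}$$

Accuracy, the smoothness of $u$ and Lemma 4.5 imply $\mathbb Eu(x_K)-d\lesssim\epsilon\sqrt d$. Iterating (4.7) from $u(x_0)=2d$ gives $\prod_k(1-2\eta_k)\lesssim d^{-1/2}$, which proves the first claim. It also proves the second, since final steps carry weights bounded below.

Finally, iterate (4.7) conditionally from a final step $k$. This gives $(u(x_k)-d)_+\lesssim1+\mathbb E[\|x_K\|^2\mid\mathcal F_k]$. As $\mathbb E\|x_K\|^2\lesssim d$, Markov's inequality proves the third claim. ∎

From now on, expectations include the random instance. We strengthen the oracle. A query $(i,x)$ with $x\in\mathcal C$ reveals, in each block, the sign $s_{iBc}$ of the cell containing $Y_B(x)$. Once $n/4$ signs of a cell are known, all its signs are revealed. Let $M_{Bc}(k)$ be the conditional mean of $\theta_{Bc}$ given everything observed before step $k$, and put
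$$I_k=\sum_{B,c}\mathbb E\big(M_{Bc}(k+1)-M_{Bc}(k)\big)^2.$$

**Lemma 4.7.** $\sum_kI_k\lesssim ND/n$.

*Proof.* Different cells remain independent under the posterior. Suppose fewer than $n/4$ signs of a cell are known. The probabilities $p_\pm$ that the next sign is positive, given $\theta_{Bc}=\pm1$, lie in $[1/5,4/5]$ and differ by $O(n^{-1/2})$. By Bayes' rule, revealing that sign changes the posterior mean with conditional variance $O((p_+-p_-)^2)=O(1/n)$.

A full revelation contributes variance at most $1$, and it follows at least $n/4$ single revelations in that cell. Each query makes at most $D$ single revelations. Sum the orthogonal martingale increments. ∎

The final steps contain $\Omega(\ell^{-2})$ disjoint runs of consecutive steps, each of duration between $5\ell^2$ and $6\ell^2$. By Lemmas 4.6 and 4.7, one run $\mathcal J$ satisfies
$$\Gamma:=\sum_{k\in\mathcal J}\mathbb EG_k\lesssim\ell^2\epsilon\sqrt d,\qquad I_{\mathcal J}:=\sum_{k\in\mathcal J}I_k\lesssim\ell^2ND/n=q^{-7}D.\tag{4.8}$$
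Call $k\in\mathcal J$ *late* if it starts at least $2\ell^2$ after the run begins. Late steps have total duration at least $2\ell^2$.

Fix a large absolute constant $A$, and let $\mathcal D=\{t\ge1/16,\ a\le2A\}$. Call a block $B$ *good at step $k$* if $x_k\in\mathcal D$ and $Y_B(x_k)$ lies in the core of a cell. Denote that cell by $c(B,k)$.

**Lemma 4.8.** For every late $k$,
$$\mathbb E\sum_{B\text{ good}}\big(1-M_{B,c(B,k)}(k)^2\big)\ge D/2.$$

*Proof.* Some step $k_1$ that starts within the first $\ell^2$ time units of the run has $\mathbb P(t(x_{k_1})\le1/8)\le\Gamma/(d\ell^2)=o(1)$. By Lemma 4.6, the event $\mathcal E=\{t(x_{k_1})>1/8,\ a(x_{k_1})\le A\}$ has probability at least $0.9$.

Follow the chain from $k_1$ until it leaves $\mathcal D$ or the run ends. Its displacement has three parts.

- The drift contributes $O(\ell^2\sqrt{\lambda d})=O(q^{-3}\ell\sqrt d)$, because $\|\nabla f\|\lesssim\sqrt{\lambda d}$ on $\mathcal D$.
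- For the gradient noise, split $\eta_jg_j$ according to whether its norm exceeds $R$, and center both parts. Doob's inequality for the small part and the triangle inequality for the large part bound the expected maximal displacement by $C(\sqrt\Gamma+\Gamma/R)=o(q^{-3}\ell\sqrt d)$.
- With probability $1-o(1)$, the Gaussian partial sums have norm $O(\ell\sqrt d)$, and their $z$-coordinates are at most $q^{-3}\ell\sqrt d$ in absolute value.

Since $\ell\sqrt d=o(R)$, on $\mathcal E$ the chain stays in $\mathcal D$ except with probability $o(1)$. On the same event,
$$\|Y(x_k)-\widehat Y\|\lesssim q^{-3}\ell\sqrt d,\qquad\widehat Y:=\frac{y_{k_1}+\sum_{j=k_1}^{k-1}\sqrt{2\eta_j}Z_j^y}{a(x_{k_1})}.$$
Only $O(d/q^2)=o(D)$ blocks can then have discrepancy above $\ell/q^2$. Likewise, only $o(D)$ blocks can have $\|Y_B(x_k)\|>q/(2\sqrt\lambda)$.

Given the history at $k_1$, on $\mathcal E$, the coordinates of $\widehat Y$ are independent Gaussians with standard deviation of order $\ell$. So $\widehat Y_B$ lies within $2\ell/q^2$ of a grid hyperplane with probability $O(1/q)$. In expectation, at least $(0.9-o(1))D$ blocks are therefore good, with $\mathcal E$ holding and with $c(B,k)$ equal to the grid cube $\hat c$ containing $\widehat Y_B$.

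Each particular cube has conditional probability at most $e^{-cq}$ of being $\hat c$. Set $M=0$ for cubes that are not cells. Then
$$\mathbb E\Big[1_{\mathcal E}\sum_BM_{B\hat c}(k)^2\Big]\le2e^{-cq}\sum_jI_j+2I_{\mathcal J}=o(D),$$
where we used $N/n\le\kappa$. The lemma follows. ∎

*Proof of Theorem 3.6.* We finish with a correlation argument in the style of the sequential Cramér–Rao inequality (Wolfowitz, 1947).

For late $k$, define $V_k\in\mathbb R^d$ as follows. In the first coordinate of each good block $B$, it equals $M_{Bc}(k+1)-M_{Bc}(k)$ with $c=c(B,k)$. All its other coordinates are zero. Thus $\|V_k\|\le2\sqrt D$ and $\mathbb E\|V_k\|^2\le I_k$.

In that coordinate, $\nabla f(x_k)$ equals a known quantity plus $\kappa_0\ell\sigma\theta_{Bc}/(na)$. Since $g_k$ is known at time $k+1$, we may replace $M_{Bc}(k+1)$ by $\theta_{Bc}$ in $\mathbb E\langle g_k,V_k\rangle$. Unbiasedness on each instance then lets us replace $g_k$ by $\nabla f(x_k)$. By Lemma 4.8,
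$$\mathbb E\langle g_k,V_k\rangle=\mathbb E\sum_{B\text{ good}}\frac{\kappa_0\ell\sigma}{n\,a(x_k)}\big(1-M_{Bc}(k)^2\big)\gtrsim\frac{\kappa_0\ell D}{\sqrt n}.$$

Take $\beta=c'\kappa_0\ell\sqrt n/N$ with a small constant $c'$. By (4.5), $\beta\le\ell$, so $\|\beta V_k\|\le R$. Use $w=\beta V_k$ in the definition of $\mathcal H$ and sum over late steps:
$$\Gamma\ge c\,\frac{\beta\kappa_0\ell^3D}{\sqrt n}-C\,\frac{\beta^2\ell^2ND}n\gtrsim\frac{\kappa_0^2\ell^4D}N\gtrsim q^2\ell^2\epsilon\sqrt d.$$
This contradicts (4.8) when $C_0$ is large. ∎

### 4.3 PROOF OF THEOREM 3.7

Rescale so that $\mu=1$. We choose constants in the following order: $A$ large, $\delta$ small, $c_2\le\delta^4$ small, and $d_0$ large. Implied constants do not depend on these choices.

The cost $N$ satisfies $N\ge\max\{n,bK\}$, and $N\ge nK/m$ for SVRG-LD. Suppose $N\le c_2\kappa\sqrt{nd}$. Put $\lambda=N/n\in[1,c_2\kappa]$ and $h=\eta\lambda\le c_2$.

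Accuracy on the instance $f_i=\|x\|^2/2$ with $\|x_0\|=\sqrt d$ forces $(1-\eta)^K\le d^{-1/2}$. Thus $K\eta\ge4$ and $b/h\le n$. For SVRG-LD, also $m\ge1/h$.

**The instance.** Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$ and $w=\sqrt\lambda\,y$. The function
$$Q(w)=\sqrt{d-1+\|w\|^2}-\sqrt{2(d-1)}$$
is convex and 1-Lipschitz. Let $\phi(0)=0$ and $\phi'(t)=\min\{t_+,A\}$. Choose $s_i=\pm1$ with sum zero, setting one $s_i=0$ if $n$ is odd. Define
$$f_i=\tfrac12z^2+\tfrac12\|w\|^2+\phi(Q(w)-z)+\tfrac12s_i\kappa_0\|y\|^2,\qquad\kappa_0=\min\{\kappa/2,\ \delta\sqrt{\lambda b/\eta}\}.$$
This instance is admissible with $x_0=x^*=0$.

In the coordinates $(z,w)$, $\pi$ is a standard Gaussian reweighted by $e^{-\phi}\le1$. The weight equals $1$ on an event of constant probability. So $\mathbb E_\pi z\lesssim1$, uniformly in $A$. We will show that $\mathbb Ez_K\gtrsim A$, which contradicts accuracy.

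Put $\rho=\eta\kappa_0^2/(b\lambda)$ and $r=\rho d$. Then
$$\rho\le\delta^2,\qquad\lambda/\kappa_0\le\delta,\qquad r\ge\min\{1/(4c_2^2),\ \delta^2d\}.$$

**The main noise term.** Let $w^\circ_{k+1}=(1-h)w^\circ_k+\sqrt{2h}Z_k^y$ with $w_0^\circ=0$. Let $\zeta_j$ be the minibatch average of $s_i(w^\circ_j-w^\circ_{a_i(j)})$ minus its average over all $i$. Define
$$U_k=-\eta\kappa_0\sum_{j<k}(1-h)^{k-1-j}\zeta_j.$$
Burkholder's inequality gives $\mathbb E\|U_k\|^4\lesssim r^2$.

Put $E_k=w_k-w^\circ_k$ and $S^2=\max_k\mathbb E\|E_k\|^2$. The difference $E_k-U_k$ consists of a drift of norm at most $A$ and a weighted martingale sum. That sum is built in the same way as $U_k$, from centered minibatch averages of
$$\eta\big[(\lambda+s_i\kappa_0)(E_j-E_{a_i(j)})+\lambda(w^\circ_j-w^\circ_{a_i(j)})+O(\lambda A)\big].$$
In both algorithms, the event $\{a_i(j)=a\}$ is independent of $E_a$. Hence $\mathbb E\|E_k-U_k\|^2\lesssim A^2+\delta^2(S^2+r)$. Absorbing $S$ gives
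$$\mathbb E\|E_k-U_k\|^2\lesssim A^2+\delta^2r.\tag{4.9}$$
The same argument for the $z$-coordinate gives $\max_k\mathbb Ez_k^2\lesssim A^2+\eta\max_k\mathbb Ez_k^2$. So $\mathbb Ez_k^2\lesssim A^2$.

**The noise has a large radial part.** Fix $k\ge K-1/\eta$, and let $L=\langle\nabla Q(w^\circ_k),U_k\rangle$. Given the Gaussian vectors, $L$ is a sum of martingale differences. Put
$$X_{ij}=\langle\nabla Q(w_k^\circ),\,w^\circ_j-w^\circ_{a_i(j)}\rangle.$$
Taking the covariance with $s_i$ shows that the variance of $s_iX_{ij}$ over a uniform $i$ is at least $(\frac1n\sum_is_i^2X_{ij})^2$.

Let $\sigma_j^2$ be the coordinate variance of $w_j^\circ$, which increases with $j$. Gaussian integration by parts gives
$$\mathbb EX_{ij}\ge\mathbb E[\mathrm{tr}\,\nabla^2Q(w^\circ_k)]\,(1-h)^{k-j}\sigma_j^2\;\mathbb E\big[1-(1-h)^{j-a_i(j)}\big].$$
The first factor is $\Omega(\sqrt d)$. Consider the last $\lfloor1/h\rfloor$ indices $j<k$. For at least half of them, every $i$ has $j-a_i(j)\ge1/(8h)$ with probability at least $1/2$. For SVRG-LD this follows from $m\ge1/h$, and for SAGA-LD from $b/h\le n$. For these $j$ we have $\mathbb EX_{ij}\gtrsim\sqrt d$, so
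$$\mathbb EL^2\gtrsim\frac{\eta^2\kappa_0^2d}{hb}=r.$$
Since $\mathbb EL=0$ and $\mathbb EL^4\lesssim r^2$, we have $\mathbb EL_+\gtrsim\sqrt r$. The Paley–Zygmund inequality gives $\mathbb P(L\ge c_1\sqrt r)\ge c_1$ for an absolute $c_1>0$.

**Conclusion.** By convexity,
$$Q(w_k)-z_k\ge Q(w^\circ_k)+L-\|E_k-U_k\|-z_k.$$
We have $\sigma_k^2\ge1-C/d$, so the negative part of $Q(w^\circ_k)$ has second moment $O(1)$. Take $\delta$ and $A/\sqrt r$ small. Then (4.9) and Chebyshev's inequality give $\mathbb P(Q(w_k)-z_k\ge A)\ge c_1/2$. By unbiasedness,
$$\mathbb Ez_K=\sum_{k<K}\eta(1-\eta)^{K-1-k}\,\mathbb E\phi'(Q(w_k)-z_k)\gtrsim A.$$
For large $A$, this implies $\mathcal W_2(P(x_K),\pi)\ge\mathbb Ez_K-\mathbb E_\pi z>1$. ∎

## 5 CONCLUSIONS

In the large-sample regime of Corollary 3.8, we determined the gradient complexity of unbiased Langevin schemes up to logarithmic factors. SVRG-LD and SAGA-LD can both miss it by a power of the dimension, because their noise can concentrate in one direction. Regression across components removes this concentration. The optimal rate for smaller $n$, and for kinetic dynamics, is not settled here. Nor is whether the same query complexity can be achieved with low arithmetic cost.

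## References

Altschuler, J. M. and Chewi, S. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.

Bach, F. Sharp analysis of low-rank kernel matrix approximations. In *COLT*, 2013.

Baker, J., Fearnhead, P., Fox, E. B., and Nemeth, C. Control variates for stochastic gradient MCMC. *Statistics and Computing*, 29, 2019.

Chatterji, N. S., Flammarion, N., Ma, Y.-A., Bartlett, P. L., and Jordan, M. I. On the theory of variance reduction for stochastic gradient Monte Carlo. In *ICML*, 2018.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

Das, A., Nagaraj, D., and Raj, A. Utilising the CLT structure in stochastic gradient based sampling: Improved analysis and faster algorithms. In *COLT*, 2023.

Dubey, K. A., Reddi, S. J., Williamson, S. A., Póczos, B., Smola, A. J., and Xing, E. P. Variance reduction in stochastic gradient Langevin dynamics. In *NeurIPS*, 2016.

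Hofmann, T., Lucchi, A., Lacoste-Julien, S., and McWilliams, B. Variance reduced stochastic gradient descent with neighbors. In *NeurIPS*, 2015.

Hu, Z., Huang, F., and Huang, H. Optimal underdamped Langevin MCMC method. In *NeurIPS*, 2021.

Ledoux, M., Nourdin, I., and Peccati, G. Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 25, 2015.

Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

Lyons, T. J. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

Paulin, D. and Whalley, P. A. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632, 2026a.

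Paulin, D. and Whalley, P. A. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651, 2026b.

Pedrotti, F. and Whalley, P. A. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Welling, M. and Teh, Y. W. Bayesian learning via stochastic gradient Langevin dynamics. In *ICML*, 2011.

Wolfowitz, J. The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics*, 18, 1947.

Xiong, Y. and Rao, V. Wasserstein bounds for Euler and randomized midpoint Langevin sampling with noisy gradients. arXiv:2610.37858, 2026.

Zhou, D., Xu, P., and Gu, Q. Stochastic nested variance reduction for nonconvex optimization. In *NeurIPS*, 2018.

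Zhou, H. and Suzuki, T. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

Zou, D., Xu, P., and Gu, Q. Subsampled stochastic variance-reduced gradient Langevin dynamics. In *UAI*, 2018a.

Zou, D., Xu, P., and Gu, Q. Stochastic variance-reduced Hamilton Monte Carlo methods. In *ICML*, 2018b.
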